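\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Vol}{\operatorname{Vol}}

\title[Small-ball rates and Gumbel approximation]{High Small-Ball Rates and the Optimal Speed of Gumbel Approximation for Packings of Smooth Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\M$ be a smooth closed connected $b$-dimensional submanifold of a Euclidean space. Louhichi's Gumbel approximation for the distances from a uniform $n$-sample to the centers of a maximal packing assumes that balls of radius $\varepsilon$ have probability $a\varepsilon^b(1+O(\varepsilon^\alpha))$. We study the largest valid rate $\alpha(\M)$. The worst error of the approximation, over inclusion-maximal packings with radii in a wide enough critical window, has exact order $\ln n\,(\ln n/n)^{\min(1,\alpha(\M)/b)}$. The best possible order is $(\ln n)^2/n$, and we attain it in every dimension.

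Our main construction embeds $N\times\Sp^1\times\Sp^4$, for any closed connected manifold $N$, with any prescribed even rate, in a space whose dimension depends on $N$ and on the rate. Arbitrarily large rates thus occur in every dimension $b\ge5$, odd ones included. In contrast, the rate is $2$ for every smoothly embedded torus, and for every manifold of dimension at most three other than $\Sp^2$ and $\Sp^3$. We embed $\Sp^3$ with rate $4$, and leave open whether a larger rate exists in dimension three.
\end{abstract}

\maketitle

\noindent{\small{\bf 2020 Mathematics Subject Classification:} 60D05, 60G70, 53C40, 53C42, 52C17.}

\section{Introduction}

Limit laws for random coverings depend on the support mainly through the probabilities of small balls. On a manifold these are almost Euclidean, and the covering radius of a uniform sample has Gumbel fluctuations \cite{Janson,PY}. Louhichi \cite{Lou} studies a discrete version of the problem, in which only the centers of a packing have to be covered. We first recall that setting.

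A $u$-packing of a compact set $\M\subset\R^d$ is a set $\{c_1,\dots,c_P\}\subset\M$ with mutual distances larger than $2u$. It is maximal if no point of $\M$ can be added to it. Let $X_1,\dots,X_n$ be independent with uniform law $\mu$ on $\M$. The hypothesis of \cite[Definition 2.3]{Lou} is that closed Euclidean balls satisfy
\begin{equation}\label{rate}
\mu(B(x,\varepsilon))=a\varepsilon^b\bigl(1+O(\varepsilon^\alpha)\bigr)
\quad\text{uniformly in }x\in\M,
\end{equation}
for some \emph{rate} $\alpha>0$. For radii with $anu^b=\ln n-\ln\ln n+O(1)$, the conclusion of \cite[Proposition 3.2]{Lou} is the Gumbel approximation
\begin{equation}\label{gumbel}
\mathbb P\Bigl(\max_{j\le P}\min_{i\le n}\|X_i-c_j\|\le u\Bigr)
=\exp\bigl(-Pe^{-anu^b}\bigr)+o(1).
\end{equation}
The error bounds in the proof improve as $\alpha$ grows. The values used in \cite{Lou} are $1$ for the circle, $3$ for the two-sphere and $2$ for a torus of revolution. How large can $\alpha$ be, and how accurate can \eqref{gumbel} become?

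Condition \eqref{rate} is restrictive. It forces $b$ to be an integer \cite{Marstrand}, and $\M$ to be a $C^{1,\beta}$ manifold outside a closed null set \cite{PTT}. We consider smooth closed manifolds. On these, the expansion of Karp and Pinsky \cite{KP} gives $\alpha=2$. Each further gain requires one more coefficient of the expansion to vanish at every point, and the coefficients are nonlinear differential expressions of increasing order (see \cite{OHara}).

The case of zero error was studied by Kowalski and Preiss \cite{KoP}. Products of two-spheres are closed examples in each even dimension. The familiar odd-dimensional examples, such as $\Sp^2\times\R$ and the light cone in $\R^4$, are unbounded. For geodesic balls, Gray and Vanhecke \cite{GV} and Kowalski \cite{Kow} cancelled the first few coefficients by forming products of large dimension. We do not know of earlier closed examples with arbitrarily large rates in a fixed odd dimension.

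Our main result provides them in every odd dimension from five on, and with much freedom in the topology: any closed manifold, multiplied by $\Sp^1\times\Sp^4$, has embeddings of every even rate (Theorem \ref{main}). Some extra factor is needed. A torus has rate $2$ in every smooth embedding, and so does every three-manifold other than the sphere (Theorem \ref{obstruction}). We also find the exact order of the worst error in \eqref{gumbel} in terms of the rate (Proposition \ref{speed}). Together these results give the best order of this error in each dimension, namely $(\ln n)^2/n$ (Corollary \ref{best}).

The idea of cancelling coefficients in a product comes from \cite{GV,Kow}. The new point is that a single closed curve can cancel the curvature of $\Sp^4$ to any order. The curve is a screw line in the sense of von Neumann and Schoenberg \cite{vNS}. Its existence is a moment problem, which we solve by an iteration in the class of complete Bernstein functions. To add the factor $N$ we use oscillating coordinates and a perturbation lemma of Nash type \cite{Nash,Gromov}. We include a proof of that lemma, following ideas of G\"unther \cite{Gunther} and H\"ormander \cite{Hormander}. The obstructions come from the averaged second variation of Lawson and Simons \cite{LS} and from scalar curvature. Petrunin \cite{Petrunin} also uses scalar curvature to bound the extrinsic curvature of tori.

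Section \ref{notation} defines the rate and the error. Section \ref{results} states the results, Section \ref{examples} gives explicit examples, and Section \ref{proofs} contains the proofs.

We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants for large $n$. The letters $c,C$ denote positive constants whose values may change, and smooth means $C^\infty$.

\section{Notation and assumptions}\label{notation}

A closed manifold is smooth, compact, connected and without boundary. From now on $\M\subset\R^d$ is a closed submanifold of dimension $b\ge1$, and $\mu$ is its normalized volume. We put $a=\omega_b/\Vol(\M)$, where $\omega_b$ is the volume of the unit ball of $\R^b$. We call $\M$ homogeneous if it is an orbit of a group of isometries of $\R^d$.

Products are easier to handle with Gaussian weights than with balls. For $x\in\M$ and $t>0$, let
\[
Z_\M(x,t)=(2\pi t)^{-b/2}\int_\M e^{-\|x-y\|^2/(2t)}\,d\Vol(y).
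\]
Then
\begin{equation}\label{product}
\begin{aligned}
Z_{\M\times\M'}((x,x'),t)&=Z_\M(x,t)\,Z_{\M'}(x',t),\\
Z_{R\M}(Rx,t)&=Z_\M(x,t/R^2)\qquad(R>0).
\end{aligned}
\end{equation}

\begin{lem}\label{expansion}
There are smooth functions $v_j,z_j$ on $\M$ such that, for every $m$ and uniformly in $x$,
\begin{align*}
\mu(B(x,\varepsilon))&=a\varepsilon^b\Bigl(1+\sum_{j=1}^m v_j(x)\varepsilon^{2j}+O(\varepsilon^{2m+2})\Bigr),\\
Z_\M(x,t)&=1+\sum_{j=1}^m z_j(x)t^j+O(t^{m+1}),
\end{align*}
as $\varepsilon,t\to0$. They are related by $z_j=(b+2)(b+4)\cdots(b+2j)\,v_j$.
\end{lem}

\begin{proof}
For a unit vector $\theta\in T_x\M$, the function
$r\mapsto r\,\|r^{-1}(\exp_x(r\theta)-x)\|$
is smooth near $0$ and has derivative $1$ there. Its inverse $\rho(\cdot,\theta)$ satisfies $\rho(-\varepsilon,-\theta)=-\rho(\varepsilon,\theta)$. For small $\varepsilon>0$, the volume of $\M\cap B(x,\varepsilon)$ is
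\[
V(x,\varepsilon)=\int_{\|\theta\|=1}\int_0^{\rho(\varepsilon,\theta)}r^{b-1}\operatorname{Jac}(\exp_x)(r\theta)\,dr\,d\theta .
\]
This formula extends $\varepsilon^{-b}V(x,\varepsilon)$ to a smooth function of $(x,\varepsilon)$ that is even in $\varepsilon$, which gives the first expansion. The rest follows from
$\int_0^\infty e^{-\varepsilon^2/(2t)}d(\varepsilon^k)=(2t)^{k/2}\Gamma(k/2+1)$,
since points at a fixed positive distance from $x$ contribute exponentially little.
\end{proof}

\begin{defi}
The rate of $\M$ is
\[
\alpha(\M)=2\inf\{j\ge1:\ z_j\not\equiv0\}\in\{2,4,6,\dots,\infty\}.
\]
\end{defi}

Thus \eqref{rate} holds for a real number $\alpha>0$ if and only if $\alpha\le\alpha(\M)$. The first coefficient is known.

\begin{theorem}[Karp--Pinsky \cite{KP}]\label{karp}
If $A$ is the second fundamental form of $\M$ and $H$ is its trace, then $8z_1=2\|A\|^2-\|H\|^2$.
\end{theorem}

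Finally, we measure the error in \eqref{gumbel}. Fix $K>0$ and consider the window of radii used in \cite{Lou},
\begin{equation}\label{window}
|anu^b-\ln n+\ln\ln n|\le K .
\end{equation}

\begin{defi}
We set
\[
\Delta_n(\M)=\sup\Bigl|\,\mathbb P\Bigl(\max_{j\le P}\min_{i\le n}\|X_i-c_j\|\le u\Bigr)-\exp\bigl(-Pe^{-anu^b}\bigr)\Bigr|,
\]
where the supremum is over all $u$ satisfying \eqref{window} and all $u$-packings $\{c_1,\dots,c_P\}$ of $\M$ that are maximal for inclusion.
\end{defi}

We keep the actual number $P$ in this definition. Theorem 3.4 of \cite{Lou} replaces it by $c(\M)u^{-b}$, but the assumption made there controls only the first order of $\ln P$, which does not determine such a constant.

\section{Results}\label{results}

We begin with three propositions. The first shows that the rate governs the accuracy of the Gumbel approximation.

\begin{pro}\label{speed}
There is $K_0=K_0(\M)$ such that, for each fixed $K\ge K_0$,
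\[
\Delta_n(\M)\asymp \ln n\,\Bigl(\frac{\ln n}{n}\Bigr)^{\min(1,\,\alpha(\M)/b)} .
\]
\end{pro}

The second is the key step of the construction. The unit four-sphere has expansion $1-t$ (see Section \ref{spheres}). By \eqref{product}, we therefore look for a curve whose expansion begins like $(1-t)^{-1}=1+t+t^2+\cdots$.

\begin{pro}\label{curve}
For every $m\ge1$ there is a neighborhood of $(1,\dots,1)$ in $\R^m$, each point of which equals $(z_1,\dots,z_m)$ for some homogeneous closed curve in $\R^{2m+2}$.
\end{pro}

The third removes the dependence of the coefficients on the point.

\begin{pro}\label{constant}
Let $N$ be a closed manifold of positive dimension, and let $m\ge1$. Then $N$ has a smooth embedding in some Euclidean space for which $z_1,\dots,z_m$ are constant and $z_1>0$.
\end{pro}

Here is the main theorem.

\begin{theorem}\label{main}
Let $N$ be a closed manifold, possibly a point, and let $m\ge1$. Some Euclidean space contains a submanifold $\M$ diffeomorphic to $N\times\Sp^1\times\Sp^4$ with $\alpha(\M)=2m$.

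Moreover, in each dimension $b\notin\{1,3\}$ there is a homogeneous closed submanifold with $\alpha(\M)\ge2m$.
\end{theorem}

For many manifolds, no choice of embedding improves on the general rate $2$.

\begin{theorem}\label{obstruction}
Let $\M$ be a closed submanifold of any codimension.
\begin{enumerate}
\item If $\alpha(\M)>2$, the scalar curvature of $\M$ is nonnegative and not identically zero. In particular, $\alpha(\M)=2$ whenever $\M$ is diffeomorphic to a torus.
\item If $b\le3$ and $\M$ has a noncontractible loop, then $\max z_1\ge\pi^2/(2\ell^2)$, where $\ell$ is the least length of such a loop.
\item A closed manifold of dimension $1\le b\le3$ has a smooth embedding of rate larger than $2$ if and only if it is diffeomorphic to $\Sp^2$ or $\Sp^3$.
\end{enumerate}
\end{theorem}

\begin{coro}\label{best}
In each of the following statements, let $K\ge K_0(\M)$.
\begin{enumerate}
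\item Every closed submanifold has $\liminf_n n\Delta_n(\M)/(\ln n)^2>0$.
\item In every dimension $b\ge1$, some homogeneous closed submanifold has $\Delta_n(\M)\asymp(\ln n)^2/n$.
\item If $\M$ is a torus of dimension $b\ge3$, or a three-manifold not diffeomorphic to $\Sp^3$, then $\Delta_n(\M)\asymp\ln n\,(\ln n/n)^{2/b}$, whatever the smooth embedding.
\end{enumerate}
\end{coro}

\noindent{\bf Remark.} Two questions remain open. We obtain the rate $4$ in dimension three, but do not know whether it can be exceeded. We also do not know whether a single closed manifold of odd dimension can have $\alpha(\M)=\infty$, since our embedding and its ambient dimension change with $m$. Neither question affects Corollary \ref{best}.

\section{Examples}\label{examples}

\subsection{The circle and the round spheres}\label{spheres}
On the unit sphere $\Sp^b$ we have $\|A\|^2=b$ and $\|H\|^2=b^2$. Hence $z_1=b(2-b)/8$, and $\alpha(\Sp^b)=2$ for $b\ne2$.

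For fixed $x$ and uniform $y$, the variable $w=\|x-y\|^2/2$ has density proportional to $(w(2-w))^{b/2-1}$ on $[0,2]$. Integrating $e^{-w/t}$ gives
\begin{equation}\label{S2S4}
Z_{\Sp^2}(x,t)=1+O(e^{-1/t}),\qquad Z_{\Sp^4}(x,t)=1-t+O(e^{-1/t}).
\end{equation}
In particular, products of two-spheres have infinite rate.

\subsection{A three-sphere of rate four}\label{S3}
Embed the unit sphere of $\R^4$ by
\[
x\longmapsto\bigl(\sqrt{4/5}\;x,\ \sqrt{1/10}\;xx^{\top}\bigr),
\]
with the Frobenius norm on matrices. The image is homogeneous. Points at angle $\theta$ are sent to points at distance $\varepsilon$, where
\[
\varepsilon^2=\tfrac85(1-\cos\theta)+\tfrac15\sin^2\theta
=\theta^2\bigl(1-\tfrac2{15}\theta^2+\tfrac1{90}\theta^4+O(\theta^6)\bigr).
\]
So the induced metric is the round one, and
\begin{align*}
\varepsilon^3&=\theta^3\bigl(1-\tfrac15\theta^2+\tfrac7{300}\theta^4+O(\theta^6)\bigr),\\
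4\pi\int_0^\theta\sin^2r\,dr&=\tfrac{4\pi}3\theta^3\bigl(1-\tfrac15\theta^2+\tfrac2{105}\theta^4+O(\theta^6)\bigr).
\end{align*}
The second line is the volume of the ball. Thus $v_1=0$ and $v_2=-3/700$, and the rate is $4$. The error $\Delta_n$ has order $(\ln n)^2/n$, against $(\ln n)^{5/3}n^{-2/3}$ for the usual embedding.

\subsection{A five-dimensional example}
Let $\lambda=\frac12(17-\sqrt{57})^{1/2}$ and $w=(8-\lambda^2)/(15\lambda^2)\in(0,1)$. Let $\Gamma\subset\C^2$ be the closed curve
\[
\theta\longmapsto\Bigl(\frac{\sqrt{1-w}}{\lambda}\,e^{i\lambda\theta},\ \frac{\sqrt w}{4\lambda}\,e^{4i\lambda\theta}\Bigr).
\]
By \eqref{screw} below, the squared chord of an arc of length $\theta$ is $\theta^2-\frac23\theta^4+\frac{29}{45}\theta^6+O(\theta^8)$. Inverting gives $v_1=1/3$ and $v_2=1/15$, that is, $z_1=z_2=1$. Hence $\Gamma\times\Sp^4\subset\R^9$ has rate at least $6$.

\subsection{Tori and the rotation group}
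The value $\alpha=2$ used for the torus in \cite{Lou} cannot be improved by any smooth embedding, in any dimension. The same holds for $SO(3)$ and for $\Sp^1\times\Sp^2$, although both carry metrics of positive scalar curvature.

On the other hand, $N\times\Sp^3$ has an embedding of rate at least $4$ for every closed $N$ of positive dimension. Indeed, apply Proposition \ref{constant} with $m=1$, and choose the radius $R$ of the sphere so that $3/(8R^2)$ equals the constant $z_1$ of $N$. Taking $N=\Sp^1$ in Theorem \ref{obstruction}(2) shows that no factor of dimension less than three has this property.

\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{speed}}
We need packings on which a given coefficient does not average out.

\begin{lem}\label{biased}
Let $v$ be continuous on $\M$ and not identically zero. There is $c>0$ such that, for all small $u$, some maximal $u$-packing satisfies $|\sum_jv(c_j)|\ge cu^{-b}$.
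\end{lem}

\begin{proof}
In the flat torus $(\R/3\mathbb Z)^b$, take a maximal set with mutual distances at least $1$, and lift it to a periodic set $Y\subset\R^b$. Every point is at distance less than $1$ from $Y$. By compactness, the covering radius $\rho$ of $Y$ is less than $1$. Choose $1<\kappa<s_1<s_2$ with $\kappa s_2\rho<1$. Let $\psi$ be a local parametrization of $\M$, restricted to a closed cube $Q$, which is $\kappa$-bi-Lipschitz for the Euclidean distances and on whose image $v$ has no zero.

For $i=1,2$, the set $\mathcal C_i=\psi(Q\cap2us_iY)$ is a $u$-packing. Every point of $\psi(Q)$ farther than $Cu$ from $\psi(\partial Q)$ lies within $2u$ of $\mathcal C_i$. Let $\mathcal C_0$ be a maximal $u$-packing of $\{x\in\M:\operatorname{dist}(x,\psi(Q))>2u\}$, and extend $\mathcal C_0\cup\mathcal C_i$ to a maximal $u$-packing of $\M$. The added points lie within $Cu$ of $\psi(\partial Q)$, so there are $O(u^{1-b})$ of them. The sums of $v$ over the two resulting packings therefore differ by
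\[
(2u)^{-b}\operatorname{dens}(Y)\,(s_1^{-b}-s_2^{-b})\int_Qv\circ\psi+o(u^{-b}).
\]
The integral is nonzero, so one of the two packings has the required property.
\end{proof}

Now fix $K$. The estimates below are uniform over the radii in \eqref{window} and over maximal packings. Put $L=anu^b\sim\ln n$ and $\Lambda=Pe^{-L}$. The balls $B(c_j,u)$ are disjoint and the balls $B(c_j,2u)$ cover $\M$. Hence $2^{-b}-o(1)\le Pau^b\le1+o(1)$. Writing $L=\ln n-\ln\ln n+\tau$ with $|\tau|\le K$, we get
\begin{equation}\label{Lambda}
2^{-b}e^{-\tau}-o(1)\le\Lambda\le e^{-\tau}+o(1).
\end{equation}

Write $p_j=\mu(B(c_j,u))=(1+\delta_j)L/n$. Let $\bar\delta$ be the mean of the $\delta_j$, and let $\delta=\max|\delta_j|$. Since $\delta=O(u^2)$, we have $L\delta\to0$. The numbers $\pi_j=e^{-np_j}$ satisfy
\begin{equation}\label{pij}
\sum_j\pi_j=\Lambda\bigl(1-L\bar\delta+O(L^2\delta^2)\bigr),\qquad\max_j\pi_j=O(L/n).
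\end{equation}

Let $\Pi$ be the probability in \eqref{gumbel}. By inclusion--exclusion, as in \cite{Lou},
\[
\Pi=\sum_{S\subset\{1,\dots,P\}}(-1)^{|S|}(1-p_S)^n,\qquad p_S=\sum_{j\in S}p_j.
\]
For all $p\in[0,1]$,
\[
\bigl|(1-p)^n-e^{-np}(1-np^2/2)\bigr|\le Ce^{-np}(np^3+n^2p^4).
\]
This follows from Taylor's formula if $p\le1/2$, and from $(1-p)^n\le e^{-np}$ otherwise. Moreover $p_S\le2|S|L/n$, and $\sum_{|S|=k}e^{-np_S}\le(\sum_j\pi_j)^k/k!$. With $F(t)=\prod_j(1-e^{-tp_j})$, summation over $S$ gives
\[
\Pi=F(n)-\frac n2F''(n)+O(L^4/n^2).
\]
By \eqref{pij}, $\ln F(n)=-\sum_j\pi_j+O(L/n)$, and
\begin{align*}
(\ln F)'(n)&=\sum_j\frac{p_j\pi_j}{1-\pi_j}=\frac Ln(\Lambda+o(1)),\\
(\ln F)''(n)&=-\sum_j\frac{p_j^2\pi_j}{(1-\pi_j)^2}=-\frac{L^2}{n^2}(\Lambda+o(1)).
\end{align*}
Consequently,
\begin{equation}\label{error}
\Pi-e^{-\Lambda}=\Lambda e^{-\Lambda}\Bigl[L\bar\delta+(1-\Lambda)\frac{L^2}{2n}\Bigr]+o\Bigl(L\delta+\frac{L^2}n\Bigr).
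\end{equation}
Since $\delta=O(u^{\min(b,\alpha(\M))})$ and $u^b=L/(an)$, the upper bound follows.

For the lower bound, note that $\Lambda e^{-\Lambda}\asymp1$ by \eqref{Lambda}. Suppose first that $\alpha(\M)\ge b$. Then $L\delta\le C_1L^2/n$, where $C_1$ depends only on $\M$. Choose $K_0$ with $2^{-b-1}e^{K_0}\ge2C_1+3$, and take $\tau=-K$. For large $n$ the bracket in \eqref{error} is at most $-L^2/n$.

Suppose next that $\alpha(\M)=2m<b$. Then $\delta_j=v_m(c_j)u^{2m}+O(u^{2m+2})$ and $L^2/n=o(Lu^{2m})$. Lemma \ref{biased}, applied to $v_m$, gives a maximal packing with $|\bar\delta|\ge cu^{2m}$. So \eqref{error} has order $Lu^{2m}$ for this packing. \qed

\subsection{Proof of Proposition \ref{curve}}
Take positive rational numbers $\lambda_0,\dots,\lambda_m$ and weights $w_0,\dots,w_m\ge0$ of sum $1$. The curve
\[
\gamma(\theta)=\bigl(\sqrt{w_k}\,\lambda_k^{-1}e^{i\lambda_k\theta}\bigr)_{0\le k\le m}\in\C^{m+1}
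\]
has unit speed. Its image is a periodic orbit of a one-parameter group of rotations, hence an embedded homogeneous closed curve. We have $\|\gamma(\theta)-\gamma(0)\|^2=y(\theta^2)$, where
\begin{equation}\label{screw}
y(s)=\sum_{j\ge0}(-1)^j\sigma_js^{j+1},\qquad
\sigma_j=\frac2{(2j+2)!}\sum_kw_k\lambda_k^{2j}.
\end{equation}
In particular $\sigma_0=1$. A ball of small radius $\sqrt{y(s)}$ cuts out an arc of length $2\sqrt s$, so
\begin{equation}\label{inverse}
\sqrt{s/y}=1+\sum_{j\ge1}v_jy^j .
\end{equation}
Thus $v_j$ equals $(-1)^{j+1}\sigma_j/2$ plus a polynomial in $\sigma_1,\dots,\sigma_{j-1}$. The map $(\sigma_1,\dots,\sigma_m)\mapsto(z_1,\dots,z_m)$ defined by these formulas is a homeomorphism of $\R^m$.

Let $y_*=\sum_j(-1)^j\sigma_j^*s^{j+1}$ be the formal series that corresponds to $z_j=1$ for all $j$, that is, to $v_j=1/(3\cdot5\cdots(2j+1))$. In the variables $\theta=\sqrt s$ and $\varepsilon=\sqrt{y_*}$, equation \eqref{inverse} gives $d\theta/d\varepsilon=1+\varepsilon\theta$. Equivalently,
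\begin{equation}\label{ode}
y_*'(s)=\frac1{\sqrt{s/y_*(s)}+s}.
\end{equation}
Comparing the coefficients of $s$ gives $\sigma_1^*=2/3$.

\begin{lem}\label{moments}
There is a probability measure on $[0,\infty)$ whose $j$th moment is $\sigma_j^*$ for every $j\ge0$.
\end{lem}

\begin{proof}
Let $\mathcal B$ be the class of functions
\[
y(s)=\int\frac{s}{1+xs}\,\sigma(dx),
\]
where $\sigma$ is a compactly supported probability measure on $[0,\infty)$. The Taylor series of $y$ is $\sum_j(-1)^j\sigma_js^{j+1}$, where the $\sigma_j$ are the moments of $\sigma$. A function belongs to $\mathcal B$ if and only if it has the following properties:
\begin{itemize}
\item it is holomorphic on $\C\setminus(-\infty,-\eta]$ for some $\eta>0$, and real on $(-\eta,\infty)$;
\item $y(0)=0$ and $y'(0)=1$;
\item $\operatorname{Im}y\ge0$ on the upper half-plane.
\end{itemize}
This is Nevanlinna's characterization of Cauchy transforms of probability measures, applied to $\zeta\mapsto-y(-1/\zeta)$; see also \cite[Chapter 6]{SSV}.

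For $y\in\mathcal B$ define, with the principal square root,
\[
(Ty)(s)=\int_0^1\frac{s\,dr}{\sqrt{rs/y(rs)}+rs}.
\]
We claim that $Ty\in\mathcal B$. Let $\arg s=\phi\in(0,\pi)$. Each $s/(1+xs)$ has argument in $(0,\phi]$, and hence so does $y(s)$. Therefore $s/y(s)$, its square root, and $\sqrt{s/y(s)}+s$ are nonzero and have arguments in $[0,\phi]$. The same holds with $rs$ in place of $s$. So the integrand has argument in $[0,\phi]$, and $\operatorname{Im}(Ty)(s)\ge0$. The denominator is also holomorphic and nonzero on the lower half-plane by symmetry, near the positive axis, and near $0$, where it equals $1$. The claim follows.

Expanding the integrand shows that the $j$th moment associated with $Ty$, for $j\ge1$, is
\[
\frac{\sigma_j}{2(j+1)}+Q_j(\sigma_1,\dots,\sigma_{j-1}),
\]
where $Q_j$ is a fixed polynomial. By \eqref{ode}, the sequence $(\sigma_j^*)$ is a fixed point of this recursion. Start from $y(s)=s$ and iterate $T$. Since $1/(2(j+1))<1$, induction on $j$ shows that the $j$th moments of the iterates converge to $\sigma_j^*$. The associated measures are therefore tight, and every power of $x$ is uniformly integrable. Any weak limit point has the required moments.
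\end{proof}

Let $W$ have the law given by Lemma \ref{moments}. Let $V$ be independent of $W$, with density $\frac12r^2e^{-r}$ on $(0,\infty)$. Then
\[
M_j:=\frac{(2j+2)!}2\,\sigma_j^*=\mathbb E\bigl[(WV^2)^j\bigr].
\]
Since $\mathbb EW=2/3$, the law of $WV^2$ has a nonzero absolutely continuous part.

Let $\mathcal H\subset\R^m$ be the convex hull of the points $(\lambda^2,\lambda^4,\dots,\lambda^{2m})$ with $\lambda$ positive and rational. We claim that $(M_1,\dots,M_m)$ is an interior point of $\mathcal H$. Otherwise a separating hyperplane would give a nonconstant polynomial $Q$, nonnegative at all these $\lambda^2$, with $\mathbb E\,Q(WV^2)\le0$. By continuity $Q\ge0$ on $[0,\infty)$, so $WV^2$ would almost surely be a zero of $Q$. This is impossible.

By Carath\'eodory's theorem, every point near $(M_1,\dots,M_m)$ is a convex combination of $m+1$ of the points that generate $\mathcal H$. By \eqref{screw}, every $(\sigma_1,\dots,\sigma_m)$ near $(\sigma_1^*,\dots,\sigma_m^*)$ then comes from a curve $\gamma$. The homeomorphism above completes the proof. \qed

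\subsection{Proof of Proposition \ref{constant}}
By Whitney's theorem we may regard $N$ as a submanifold of a torus $\T=(\R/2\pi\mathbb Z)^D$. We shall construct an embedding of $\T$ and restrict it to $N$.

For $f:\T\to\R^d$, put $G_f(x,y)=\langle f(x),f(y)\rangle$. For a function $G$ on $\T\times\T$, let $J_qG(x)$ be the Taylor polynomial of degree $q$ of $h\mapsto G(x,x+h)$ at $0$. Call $f$ \emph{$q$-free} if, for every $x$, each polynomial of degree at most $q$ is the Taylor polynomial of $h\mapsto\langle\xi,f(x+h)\rangle$ for some $\xi\in\R^d$. This property is open in $C^q$, passes to smaller $q$, and survives the addition of coordinates.

\begin{lem}\label{nash}
Let $f:\T\to\R^d$ be smooth and $q$-free, let $r>q$ be a non-integer, and let $\eta>0$. If $E$ is a smooth symmetric function on $\T\times\T$ and $\|J_qE\|_{C^r}$ is small enough, depending on $f,q,r,\eta$, then there is a smooth $w:\T\to\R^d$ with $\|w\|_{C^r}<\eta$ and
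\[
G_{f+w}(x,y)=G_f(x,y)+E(x,y)+O(|x-y|^{q+1}).
\]
\end{lem}

\begin{proof}
Let $w=\sum_{j\ge0}w_j$ be the Littlewood--Paley decomposition, which commutes with translations. We use two standard facts (see \cite[Chapter II]{AG}). First, $\|w_j\|_{C^l}\le C_l2^{j(l-r)}\|w\|_{C^r}$ for all integers $l\ge0$. Second, if any functions $g_j$ satisfy $\|g_j\|_{C^l}\le2^{j(l-r)}$ for $0\le l\le\lceil r\rceil$, then $\|\sum_jg_j\|_{C^r}\le C$.

Put $\tilde w_j=\frac12w_j+\sum_{i<j}w_i$, and define the bilinear map
\[
\Theta(w,w')(x,y)=\sum_j\langle w_j(x),\tilde w'_j(y)\rangle .
\]
Then
\beg{equation}\label{split}
\Theta(w,w)(x,y)+\Theta(w,w)(y,x)=G_w(x,y).
\end{equation}
Since $q<r$, the first fact gives $\|\tilde w'_j\|_{C^{q+l}}\le C_l2^{jl}\|w'\|_{C^r}$. The operator $J_q$ differentiates only the second factor in each term of $\Theta$. Leibniz's rule and the second fact therefore give
\[
\|J_q\Theta(w,w')\|_{C^r}\le C\|w\|_{C^r}\|w'\|_{C^r}.
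\]

Let $\mathcal L(x)$ be a right inverse, smooth in $x$, of the linear surjection in the definition of freeness. If $\|J_qE\|_{C^r}$ is small, the map
\[
w\longmapsto\mathcal L\bigl(\tfrac12J_qE-J_q\Theta(w,w)\bigr)
\]
is a contraction of a small ball about $0$ in $C^r$. Let $w$ be its fixed point. The translate $w(\cdot+h)$ is the unique fixed point in this ball when $\mathcal L$ and $J_qE$ are translated by $h$. These data depend smoothly on $h$. By the implicit function theorem, so does $w(\cdot+h)\in C^r$. Hence $w$ is smooth.

By construction, the function
\[
F(x,y)=\langle w(x),f(y)\rangle+\Theta(w,w)(x,y)-\tfrac12E(x,y)
\]
has $J_qF=0$, so it is $O(|x-y|^{q+1})$. By \eqref{split}, $F(x,y)+F(y,x)$ equals $(G_{f+w}-G_f-E)(x,y)$.
\end{proof}

Start from a $(2m+2)$-free embedding $f$ of $\T$. For instance, use as coordinates a basis of the trigonometric polynomials of degree at most $2m+2$. Suppose that $1\le k\le m$ and that the coefficients $z_1,\dots,z_{k-1}$ of $f(N)$ are constant. We construct another $(2m+2)$-free embedding which keeps these coefficients and makes $z_k$ constant.

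Put $q=2k+2$. Let $\varphi$ be a smooth real function on $\T$, to be chosen below. For a large integer $\lambda$, define
\begin{align*}
g(x)&=\lambda^{-k-1}\varphi(x)\,(e^{i\lambda x_1},\dots,e^{i\lambda x_D})\in\R^{2D},\\
G_\infty(x,y)&=\frac{(-1)^{k+1}}{q!}\,\varphi(x)\varphi(y)\sum_{l=1}^D\sin^q(y_l-x_l).
\end{align*}
We have
\[
G_g(x,x+h)=\lambda^{-q}\varphi(x)\varphi(x+h)\sum_l\cos(\lambda h_l).
\]
Expanding in $h$ shows that $J_q(G_\infty-G_g)\to0$ in every $C^r$ as $\lambda\to\infty$. Apply Lemma \ref{nash} with $E=G_\infty-G_g$ and $r=2m+5/2$. For large $\lambda$, the map $f+w$ is still a $(2m+2)$-free embedding, and hence so is $\tilde f=(f+w,g)$.

Now $G_{\tilde f}=G_f+G_\infty+O(|x-y|^{q+1})$, and $G_\infty$ vanishes on the diagonal. Therefore
\begin{equation}\label{newdistance}
\|\tilde f(x)-\tilde f(y)\|^2=\|f(x)-f(y)\|^2-2G_\infty(x,y)+O(|x-y|^{q+1}).
\end{equation}
Since $q\ge4$, the two maps induce the same metric on $N$. Insert \eqref{newdistance} in the definition of $Z$, and substitute $y=\exp_x(\sqrt t\,\xi)$ in normal coordinates of $N$. This gives
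\[
Z_{\tilde f(N)}(\tilde f(x),t)-Z_{f(N)}(f(x),t)
=(-1)^{k+1}\varphi(x)^2\chi(x)\,t^k+o(t^k),
\]
where
\[
\chi(x)=\frac1{q!}\,\mathbb E\sum_{l=1}^D\xi_l^q
\]
and $\xi$ is a standard Gaussian vector of $T_xN\subset\R^D$ for the induced metric. The function $\chi$ is smooth and positive, and does not depend on $\varphi$ or $\lambda$.

Thus $z_1,\dots,z_{k-1}$ are unchanged, and $z_k$ is replaced by $z_k+(-1)^{k+1}\varphi^2\chi$. Take a constant $C_k>\max|z_k|$. Choose $\varphi$ as a smooth extension to $\T$ of
\[
\Bigl(\frac{C_k-(-1)^{k+1}z_k}{\chi}\Bigr)^{1/2}.
\]
The new $k$th coefficient is the constant $(-1)^{k+1}C_k$, which is positive for $k=1$. Induction on $k$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{main}}
By Proposition \ref{constant}, we can embed $N$ so that $Z_N(x,t)=Q(t)+O(t^{m+1})$, where $Q$ is a polynomial independent of $x$ and $Q(0)=1$. If $N$ is a point, put $Q=1$. For large $R$ and small $\eta>0$, the Taylor coefficients of orders $1,\dots,m$ of
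\[
\frac{1+\eta t^m}{(1-t)\,Q(t/R^2)}
\]
are as close to $(1,\dots,1)$ as we wish. By Proposition \ref{curve}, they are the coefficients $z_1,\dots,z_m$ of a homogeneous closed curve $\Gamma$. Let $\M=(RN)\times\Gamma\times\Sp^4$. By \eqref{product} and \eqref{S2S4},
\[
Z_\M(x,t)=1+\eta t^m+O(t^{m+1})
\]
at every point. Hence $\alpha(\M)=2m$.

When $N$ is a point, $\M$ is homogeneous and five-dimensional. Multiplying it by two-spheres preserves the rate and gives every odd dimension $b\ge5$. For even $b$, take $(\Sp^2)^{b/2}$. \qed

\subsection{Proof of Theorem \ref{obstruction}}
(1) If $\alpha(\M)>2$, then $2\|A\|^2=\|H\|^2$ by Theorem \ref{karp}. By the Gauss equation, the scalar curvature is $\|H\|^2-\|A\|^2=\|H\|^2/2$. It cannot vanish identically, since the coordinate functions would then be harmonic on $\M$, hence constant. Gromov and Lawson \cite{GL} proved that every metric of nonnegative scalar curvature on a torus is flat. So $\M$ is not a torus.

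(2) A shortest noncontractible loop is a closed geodesic $\gamma$ with nonnegative second variation of length. Let $e_1=\gamma'$ be its unit tangent. Complete it locally to a parallel orthonormal frame $e_1,\dots,e_b$ along $\gamma$. Put $A_{ij}=A(e_i,e_j)$ and $H'=\sum_{j\ge2}A_{jj}$.

Project the $d$ standard basis vectors $\mathbf e_l$ of $\R^d$ onto the span of $e_2,\dots,e_b$. This gives vector fields $V_l=\sum_{j\ge2}\langle\mathbf e_l,e_j\rangle e_j$, which are defined along the whole loop. Their covariant derivatives are $\sum_{j\ge2}\langle\mathbf e_l,A_{1j}\rangle e_j$. By the Gauss equation,
\[
\operatorname{Ric}(e_1,e_1)=\langle A_{11},H'\rangle-\sum_{j\ge2}\|A_{1j}\|^2.
\]
Summing the second variations in the directions $V_l$ therefore gives
\[
\int_\gamma I\ge0,\qquad\text{where }I=2\sum_{j\ge2}\|A_{1j}\|^2-\langle A_{11},H'\rangle .
\]

Since $b\le3$, we have $\|H'\|^2\le2\sum_{i,j\ge2}\|A_{ij}\|^2$. Hence
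\[
8z_1=\|A_{11}\|^2+2I+2\sum_{i,j\ge2}\|A_{ij}\|^2-\|H'\|^2\ge\|A_{11}\|^2+2I .
\]
Finally $A_{11}=\gamma''$, and $\gamma'$ has mean zero. Wirtinger's inequality gives $\int_\gamma\|\gamma''\|^2\ge4\pi^2/\ell$. Thus $8\ell\max z_1\ge4\pi^2/\ell$, as claimed.

(3) By (2), a rate larger than $2$ forces the manifold to be simply connected. By the classification of curves and surfaces and by Perelman's proof of the Poincar\'e conjecture (see \cite{MT}), it is then $\Sp^2$ or $\Sp^3$. Sections \ref{spheres} and \ref{S3} give the required embeddings of these two manifolds. \qed

\subsection{Proof of Corollary \ref{best}}
Statement (1) is contained in Proposition \ref{speed}. By the same proposition, (2) holds as soon as $\alpha(\M)\ge b$. Take the circle for $b=1$, the sphere of Section \ref{S3} for $b=3$, and the homogeneous manifolds of Theorem \ref{main} in the other dimensions. In (3) we have $\alpha(\M)=2$ by Theorem \ref{obstruction}, and Proposition \ref{speed} applies again. \qed

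\end{document}
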